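\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{Computing quantum discord is NP-complete: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}

We give an elementary proof of Huang's theorem that computing quantum discord to inverse-polynomial precision is NP-complete, and that computing its regularization to such precision is NP-hard. A single explicit reduction from graph $3$-coloring covers quantum discord and classical correlation, von Neumann and generalized measurements, and all the regularized quantities. It uses the Motzkin-Straus inequality, a Taylor expansion, and the chain rule for entropy. The separability problem, entanglement measures, and the Koashi-Winter relation are not needed. The reduction is many-one, and its output states are separable, with maximally mixed marginals. The same construction shows that the Holevo capacity and its regularization are NP-hard to compute to inverse-polynomial precision, even for channels with classical output.

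\end{abstract}

\section{Introduction}

A measurement on one half of a bipartite quantum state need not reveal all of its correlation with the other half. Quantum discord \cite{HV01, OZ01} is the amount missed by the best measurement (see section \ref{QD} for the definition). It can be positive without any entanglement. For example, if the unmeasured half is a classical label for the state of the measured half, quantum discord is the difference between the Holevo bound and the information that a measurement can extract about the label \cite{BAC+11}.

Huang \cite{Hua14} proved that computing quantum discord to inverse-polynomial precision is NP-complete, and that the regularized problem is NP-hard. That proof, the only one we are aware of, has three stages. The first is the NP-hardness of the separability problem with an inverse-polynomial gap \cite{Gha10, Gur03, Ioa07}. This is itself a chain of reductions: from the clique problem to a quadratic optimization problem, then to linear optimization over separable states, and finally, by a Turing reduction from convex optimization to membership testing \cite{Liu07}, to separability. The second stage bounds entanglement measures from below by the distance to the separable states; for the regularized problem it invokes the faithfulness of squashed entanglement \cite{BCY11}. The third stage converts entanglement of formation and entanglement cost into quantum discord by the Koashi-Winter relation \cite{KW04}, enlarging the measured system to accommodate von Neumann measurements. Related hardness results are known for the Holevo capacity \cite{BS07} and, by reductions from the clique problem, for the classical information bottleneck \cite{BV26}.

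Here we prove the whole of Huang's theorem on quantum discord (theorem \ref{main}) directly from the NP-completeness of $3$-coloring \cite{GJS76}. Of the steps above we keep only the very first, the passage from cliques to a quadratic function, and we include its proof (lemma \ref{quad}). Three observations replace the rest.
\begin{enumerate}
\item If the label is only weakly correlated with the measured system, the information gained from a measurement outcome is nearly a quadratic function of the normalized measurement operator.
\item A good measurement requires a whole basis of good vectors, not just one. A $3$-coloring provides such a basis, because its colors can be shifted cyclically.
\item Since the label is classical, the chain rule extends our bound from one copy to any number of copies.
\end{enumerate}
The resulting reduction is many-one rather than Turing, and it outputs only separable states. It also applies to the Holevo capacity (corollary \ref{cap}). For membership in NP we use the same certificate as \cite{Hua14}, and supply the rounding details.

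\section{NP-hardness of a quadratic optimization problem}
\label{graph}

Let $G$ be a simple graph with vertex set $V$ and $r=|V|$ vertices. Deciding whether $G$ is $3$-colorable is NP-complete \cite{GJS76}. By adding isolated vertices, we assume that $r\ge2$ is a power of two.

Define a graph $\Gamma$ on the $n=3r$ vertices $V\times\mathbb Z_3$, reading $(v,\alpha)$ as `$v$ has color $\alpha$'. Join $(u,\alpha)$ to $(v,\beta)$ whenever $u\ne v$, unless $\alpha=\beta$ and $u,v$ are adjacent in $G$. A clique of size $\ell$ in $\Gamma$ is then the same thing as a proper coloring of $\ell$ vertices of $G$. Let $E$ be the (nonempty) edge set of $\Gamma$, and label the standard basis of $\mathbb C^n$ by the vertices of $\Gamma$. For an edge $e=\{x,y\}\in E$ and a state $\sigma$ on $\mathbb C^n$, put
\begin{equation}
X_e=|x\rangle\langle y|+|y\rangle\langle x|,\qquad Q(\sigma)=\sum_{e\in E}\big(\tr(\sigma X_e)\big)^2.
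\end{equation}

\begin{lemma}[a basis of good vectors, or no good state]
(Y) If $G$ is $3$-colorable, then $\mathbb C^n$ has an orthonormal basis $\{|\psi_i\rangle\}$ with $Q(|\psi_i\rangle\langle\psi_i|)=2-2/r$ for every $i$. (N) Otherwise, $Q(\sigma)\le2-2/(r-1)$ for every state $\sigma$.
\label{quad}
\end{lemma}

\begin{proof}
(Y) Let $\kappa:V\to\mathbb Z_3$ be a proper coloring. The three cliques $\{(v,\kappa(v)+\alpha):v\in V\}$, $\alpha\in\mathbb Z_3$, partition the vertices of $\Gamma$. The span of each clique has an orthonormal basis whose coordinates on the clique are all $\pm1/\sqrt r$: take the columns of a tensor power of the $2\times2$ Hadamard matrix. For each of these $n$ vectors, the expectation of $X_e$ is $\pm2/r$ if $e$ lies inside its clique, and zero otherwise. Hence $Q=\binom r2(2/r)^2=2-2/r$.

(N) The weights $w_x=\langle x|\sigma|x\rangle$ form a probability distribution, and $|\langle x|\sigma|y\rangle|^2\le w_xw_y$ as $\sigma\ge0$. Thus
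\begin{equation}
Q(\sigma)\le4\sum_{\{x,y\}\in E}w_xw_y.
\label{MS}
\end{equation}
Suppose that two nonadjacent vertices both have positive weight. The right-hand side of (\ref{MS}) is an affine function of their two weights, so we can move their total weight onto one of them without decreasing it. Repeat until the support is a clique. Its size is at most $r-1$, since $G$ is not $3$-colorable. The right-hand side now equals $2-2\sum_xw_x^2$, which is at most $2-2/(r-1)$ by the Cauchy-Schwarz inequality.
\end{proof}

\begin{remark}
The weight-shifting argument is that of Motzkin and Straus \cite{MS65}. The operators $X_e$ and the function $Q$ appear in the reduction of Gurvits and Ioannou from the clique problem \cite{Ioa07} (see also \cite{Gha10}). The graph $\Gamma$, the complement of the Cartesian product of $G$ with a triangle, is a standard encoding of colorings \cite{Chv73}; Gvozdenovi\'c and Laurent \cite{GL08} combined this encoding with the Motzkin-Straus theorem. The feature that matters below is that (Y) gives an entire orthonormal basis.
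\end{remark}

\section{NP-completeness of quantum discord and classical correlation}
\label{QD}

We use natural logarithms, and write $S(\rho)=-\tr(\rho\ln\rho)$ and $I(\rho_{AB})=S(\rho_A)+S(\rho_B)-S(\rho_{AB})$. A positive-operator valued measure (POVM) is a finite family of positive semidefinite operators $\{\Pi_i\}$ summing to the identity $\id$. It is a von Neumann measurement if the $\Pi_i$ are orthogonal projectors. Performed on $B$, it gives outcome $i$ with probability $p_i$ and leaves $A$ in the state $\rho_A^i$, where $p_i\rho_A^i=\tr_B(\rho_{AB}\Pi_i)$. Classical correlation \cite{HV01} and quantum discord \cite{OZ01} are
\begin{equation}
J(\rho_{AB}|B)=S(\rho_A)-\inf_{\{\Pi_i\}}\sum_ip_iS(\rho_A^i),\qquad D(\rho_{AB}|B)=I(\rho_{AB})-J(\rho_{AB}|B).
\label{def}
\end{equation}
As in \cite{Hua14}, a subscript $N$ or $P$ indicates that the infimum runs over von Neumann measurements or over POVMs. In either case the regularizations are
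\begin{equation}
J^\infty(\rho_{AB}|B)=\lim_{k\to\infty}J(\rho_{AB}^{\otimes k}|B^{\otimes k})/k,\qquad D^\infty(\rho_{AB}|B)=I(\rho_{AB})-J^\infty(\rho_{AB}|B).
\end{equation}
Product measurements show that $J$ is superadditive. Hence the limits exist, and
\begin{equation}
J_N\le J_P\le J_P^\infty,\qquad J_N\le J_N^\infty\le J_P^\infty.
\label{order}
\end{equation}

The only fact we need about many copies is the following special case of the additivity theorems in \cite{Kin02, Sho02}.

\begin{lemma}[entropy of repeated measurements]
Let $\{M_z\}$ be a POVM on $\mathbb C^n$, and let $\Phi(\sigma)=\sum_z\tr(\sigma M_z)|z\rangle\langle z|$. If $S(\Phi(\sigma))\ge h$ for every state $\sigma$, then $S(\Phi^{\otimes k}(\tau))\ge kh$ for every state $\tau$ on $(\mathbb C^n)^{\otimes k}$.
\label{chain}
\end{lemma}

\begin{proof}
Measure the $k$ subsystems of $\tau$ in turn, with outcomes $Z_1,\ldots,Z_k$. Given any values of $Z_1,\ldots,Z_{j-1}$, the $j$th subsystem is in some state, so $Z_j$ has entropy at least $h$. The chain rule for the Shannon entropy $H$ gives
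\[
S(\Phi^{\otimes k}(\tau))=H(Z_1,\ldots,Z_k)=\sum_jH(Z_j|Z_1,\ldots,Z_{j-1})\ge kh.\qedhere
\]
\end{proof}

In the computational problems below, matrices are listed entry by entry, with rational real and imaginary parts.

\begin{theorem}[NP-completeness of quantum discord; cf.\ theorem 2 of \cite{Hua14}]
Let the input be a state $\rho_{AB}$ on $\mathbb C^m\otimes\mathbb C^n$ and a rational number $b$, and let $\epsilon=1/(mn^4)$. The promise problem of distinguishing
\[
\text{(Y) } D(\rho_{AB}|B)\le b\qquad\text{from}\qquad\text{(N) } D(\rho_{AB}|B)\ge b+\epsilon
\]
is NP-complete for $D=D_N,D_P$ and NP-hard for $D=D_N^\infty,D_P^\infty$. Likewise, given a rational number $a$, distinguishing (Y) $J(\rho_{AB}|B)\ge a$ from (N) $J(\rho_{AB}|B)\le a-\epsilon$ is NP-complete for $J=J_N,J_P$ and NP-hard for $J=J_N^\infty,J_P^\infty$. Hardness holds under polynomial-time many-one reductions, even for states that are classical on $A$ (hence separable) and have maximally mixed marginals.
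\label{main}
\end{theorem}

\begin{proof}
\emph{Membership in NP.} For the unregularized problems the certificate is a rounded optimal measurement. By concavity of $S$, splitting the $\Pi_i$ into rank-one operators does not increase the cost $\sum_ip_iS(\rho_A^i)$. Given a rank-one POVM, the cost of $\{\lambda_i\Pi_i\}$ is linear on the polytope $\{\lambda\ge0:\sum_i\lambda_i\Pi_i=\id\}$. It is minimized at a vertex, which has at most $n^2$ nonzero coordinates. So it suffices to consider $\Pi_i=U^\dag|i\rangle\langle i|U$ for $L\times n$ isometries $U$, with $L=n^2$ for POVMs and $L=n$ for von Neumann measurements. The cost is $F(U)$, where for any $L\times n$ matrix $W$ we define
\[
F(W)=\sum_{i=1}^L\big(\tr\eta(T_i)-\eta(\tr T_i)\big),\qquad T_i=\tr_B(\rho_{AB}W^\dag|i\rangle\langle i|W),\qquad\eta(x)=-x\ln x.
\]
An optimal $U$ exists by compactness. If $W$ is within $\delta\le1$ of an isometry $U$ in operator norm, then replacing $U$ by $W$ moves the eigenvalues and trace of each $T_i$ by at most $3\delta$. These numbers lie in $[0,4]$, where $|\eta(x)-\eta(y)|=O(\sqrt{|x-y|})$. Hence $|F(W)-F(U)|=O(mL\sqrt\delta)$, which is at most $\epsilon/8$ for a suitable rational $\delta=1/\mathrm{poly}(m,n)$.

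The verifier receives a rational $W$ and checks that $W^\dag W-\id$ has Frobenius norm at most $\delta$. This puts every singular value of $W$ within $\delta$ of $1$, and so puts $W$ within $\delta$ of an isometry. An optimal $U$, rounded to within $\delta/3$ in Frobenius norm, has polynomial bit length and passes the check. The verifier then evaluates (\ref{def}) to accuracy $\epsilon/8$ with $F(W)$ in place of the infimum; approximating the eigenvalues and logarithms takes polynomial time. The total error is at most $\epsilon/4$, so comparing with $a-\epsilon/2$ or $b+\epsilon/2$ accepts the rounded optimum in case (Y) and rejects every certificate in case (N).

\medskip
\emph{NP-hardness.} Given $G$, take $r,n,E,X_e$ from section \ref{graph} and let $m=2|E|$. Label the basis of $A$ by the $m$ pairs $z=(e,\pm)$, and define
\begin{equation}
\rho_{AB}=\frac1n\sum_z|z\rangle\langle z|\otimes M_z,\qquad M_{(e,\pm)}=\frac1m\Big(\id\pm\frac{X_e}n\Big),\qquad a=\frac{2-2/r}{mn^2}.
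\label{state}
\end{equation}
These data are rational and computable in polynomial time. Since $X_e$ has norm one and trace zero, $\{M_z\}$ is a POVM, and $\rho_{AB}$ is a state with $\rho_A=\id/m$ and $\rho_B=\id/n$. Let $\Phi$ be the channel associated with $\{M_z\}$ in lemma \ref{chain}. For any operator $\Pi$ on $B^{\otimes k}$ we have $\tr_{B^{\otimes k}}(\rho_{AB}^{\otimes k}\Pi)=\Phi^{\otimes k}(\Pi)/n^k$. So a measurement outcome with operator $\Pi\ne0$ leaves $A^{\otimes k}$ in the state
\begin{equation}
\Phi^{\otimes k}(\Pi/\tr\Pi).
\label{post}
\end{equation}

The eigenvalues of $\Phi(\sigma)$ are $(1\pm t_e)/m$, where $t_e=\tr(\sigma X_e)/n$. Therefore $\ln m-S(\Phi(\sigma))=\sum_eg(t_e)/m$, where
\begin{equation}
g(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{j(2j-1)}=t^2+\frac{t^4}6+\cdots.
\label{series}
\end{equation}
The coefficients are positive and sum to $2\ln2<2$, so $t^2\le g(t)\le t^2+t^4$ for $|t|\le1$. As $|t_e|\le1/n$, every state $\sigma$ satisfies
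\begin{equation}
\frac{Q(\sigma)}{mn^2}\le\ln m-S(\Phi(\sigma))\le\Big(1+\frac1{n^2}\Big)\frac{Q(\sigma)}{mn^2}.
\label{key}
\end{equation}

(Y) If $G$ is $3$-colorable, measure $B$ in the basis of lemma \ref{quad}. By (\ref{post}) and (\ref{key}), every outcome leaves $A$ with entropy at most $\ln m-a$. Hence $J_N(\rho_{AB}|B)\ge a$.

(N) If $G$ is not $3$-colorable, lemma \ref{quad} and (\ref{key}) give, for every state $\sigma$,
\begin{equation}
\ln m-S(\Phi(\sigma))\le\frac1{mn^2}\Big(2-\frac2{r-1}+\frac2{n^2}\Big)\le a-16\epsilon,
\label{no}
\end{equation}
because $2/(r-1)-2/r\ge2/r^2=18/n^2$. By (\ref{post}) and lemma \ref{chain}, every outcome of every POVM on $B^{\otimes k}$ leaves $A^{\otimes k}$ with entropy at least $k(\ln m-a+16\epsilon)$. Hence $J_P^\infty(\rho_{AB}|B)\le a-16\epsilon$.

By (\ref{order}), this proves hardness for all four versions of $J$. For $D=I-J$ we only have to shift the threshold. Given $z$, the state of $B$ has two eigenvalues $(1\pm1/n)/n$, and all others equal $1/n$. Thus $I(\rho_{AB})=g(1/n)/n$. Set
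\begin{equation}
b=\frac1{n^3}+\frac1{6n^5}+\frac1{n^7}-a.
\end{equation}
By (\ref{series}) and $m\le n^2$, we have $0\le b-(I(\rho_{AB})-a)\le n^{-7}\le\epsilon$. So all four versions of $D$ are at most $b$ in case (Y), and at least $b+15\epsilon$ in case (N).
\end{proof}

\begin{remark}
The theorem is stated in \cite{Hua14} for an unspecified inverse polynomial $\epsilon$. In fact it holds with $\epsilon=(mn)^{-\gamma}$ for every fixed $\gamma>0$. The proof of membership is unchanged. For hardness, append to $A$ an uncorrelated maximally mixed system of dimension $(mn^4)^{\lceil1/\gamma\rceil}$, which changes no version of $J$ or $D$.
\end{remark}

\section{NP-hardness of Holevo capacities}

For a channel $\Phi$ and an input state $\sigma$, the constrained Holevo capacity is
\begin{equation}
\chi_\Phi(\sigma)=S(\Phi(\sigma))-\inf\sum_ip_iS(\Phi(|\psi_i\rangle\langle\psi_i|)),
\end{equation}
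with the infimum over decompositions $\sigma=\sum_ip_i|\psi_i\rangle\langle\psi_i|$ into pure states. The Holevo capacity is $\chi_\Phi=\sup_\sigma\chi_\Phi(\sigma)$. Their regularizations are $\chi_\Phi^\infty(\sigma)=\lim_k\chi_{\Phi^{\otimes k}}(\sigma^{\otimes k})/k$ and $\chi_\Phi^\infty=\lim_k\chi_{\Phi^{\otimes k}}/k$.

\begin{corollary}[NP-hardness for channels with classical output]
Let the input be an $m$-outcome POVM on $\mathbb C^n$ and a rational number $a$. Let $\Phi$ be the associated channel, and let $\epsilon=1/(mn^4)$. If $\chi$ is any one of $\chi_\Phi(\id/n)$, $\chi_\Phi^\infty(\id/n)$, $\chi_\Phi$, $\chi_\Phi^\infty$, then distinguishing (Y) $\chi\ge a$ from (N) $\chi\le a-\epsilon$ is NP-hard.
\label{cap}
\end{corollary}

\begin{proof}
Product decompositions show that all four quantities lie between $\chi_\Phi(\id/n)$ and $\chi_\Phi^\infty$. Take $\{M_z\}$ and $a$ from (\ref{state}), so that $\Phi(\id/n)=\id/m$. (Y) Decomposing $\id/n$ in the basis of lemma \ref{quad} gives $\chi_\Phi(\id/n)\ge a$ by (\ref{key}). (N) By (\ref{no}) and lemma \ref{chain}, the entropy of every output of $\Phi^{\otimes k}$ lies between $k(\ln m-a+16\epsilon)$ and $k\ln m$. Hence $\chi_\Phi^\infty\le a-16\epsilon$.
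\end{proof}

\begin{remark}
The NP-hardness of $\chi_\Phi$ is due to Beigi and Shor \cite{BS07}, whose statement does not specify a gap. They also treat entanglement-breaking channels, for which $\chi_\Phi^\infty=\chi_\Phi$ \cite{Sho02}. The version for $\chi_\Phi$ with an inverse-polynomial gap is stated without a full proof in \cite{Hua14}, where the hardness of the constrained quantities is derived from that of entanglement measures.
\end{remark}

\section{Applications}

The accessible information of an ensemble $\{q_z,\sigma_z\}$ is the largest mutual information between $z$ and the outcome of a POVM performed on $\sigma_z$. It is exactly $J_P$ of the state $\sum_zq_z|z\rangle\langle z|\otimes\sigma_z$ (see \cite{BAC+11}). The state (\ref{state}) has this form with $q_z=1/m$. So computing accessible information is NP-complete in the sense of theorem \ref{main}, even for equiprobable states.

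Devetak and Winter \cite{DW04} showed that the common randomness distillable with one-way communication from $B$ to $A$ equals $J_P^\infty(\rho_{AB}|B)$. Its NP-hardness at inverse-polynomial precision, noted in \cite{Hua14}, therefore persists when the receiver holds only classical data.

\section{Conclusion and outlook}

The NP-hardness of quantum discord at inverse-polynomial precision can be seen in one family of separable states: $A$ records a random edge and a random sign, and $B$ is maximally mixed except for a small coherence of that sign along that edge. A $3$-coloring gives a good von Neumann measurement on a single copy. Without one, not even a collective POVM on many copies does as well per copy.

The proof relies on the correlations being weak. It therefore does not answer the question, raised in \cite{Hua14}, of whether quantum discord can be approximated efficiently within a constant additive error. Both local dimensions also grow with the graph, and it would be interesting to know how small the unmeasured system can be made while keeping the problem hard.

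\begin{thebibliography}{99}

\bibitem{BS07} S. Beigi and P. W. Shor. On the complexity of computing zero-error and Holevo capacity of quantum channels. arXiv:0709.2090, 2007.

\bibitem{BAC+11} S. Boixo, L. Aolita, D. Cavalcanti, K. Modi, and A. Winter. Quantum locking of classical correlations and quantum discord of classical-quantum states. arXiv:1105.2768, 2011.

\bibitem{BCY11} F. G. S. L. Brand\~ao, M. Christandl, and J. Yard. Faithful squashed entanglement. \emph{Commun. Math. Phys.}, 306:805--830, 2011. Erratum: 316:287--288, 2012.

\bibitem{BV26} R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

\bibitem{Chv73} V. Chv\'atal. Edmonds polytopes and a hierarchy of combinatorial problems. \emph{Discrete Math.}, 4:305--337, 1973.

\bibitem{DW04} I. Devetak and A. Winter. Distilling common randomness from bipartite quantum states. \emph{IEEE Trans. Inf. Theory}, 50:3183--3196, 2004.

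\bibitem{GJS76} M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theor. Comput. Sci.}, 1:237--267, 1976.

\bibitem{Gha10} S. Gharibian. Strong NP-hardness of the quantum separability problem. \emph{Quantum Inf. Comput.}, 10:343--360, 2010.

\bibitem{Gur03} L. Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. In \emph{Proc. 35th Ann. ACM Symp. Theory Comput.}, pages 10--19, 2003.

\bibitem{GL08} N. Gvozdenovi\'c and M. Laurent. The operator $\Psi$ for the chromatic number of a graph. \emph{SIAM J. Optim.}, 19:572--591, 2008.

\bibitem{HV01} L. Henderson and V. Vedral. Classical, quantum and total correlations. \emph{J. Phys. A: Math. Gen.}, 34:6899, 2001.

\bibitem{Hua14} Y. Huang. Computing quantum discord is NP-complete. \emph{New J. Phys.}, 16:033027, 2014. arXiv:1305.5941.

\bibitem{Ioa07} L. M. Ioannou. Computational complexity of the quantum separability problem. \emph{Quantum Inf. Comput.}, 7:335--370, 2007.

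\bibitem{Kin02} C. King. Maximization of capacity and $l_p$ norms for some product channels. \emph{J. Math. Phys.}, 43:1247--1260, 2002.

\bibitem{KW04} M. Koashi and A. Winter. Monogamy of quantum entanglement and other correlations. \emph{Phys. Rev. A}, 69:022309, 2004.

\bibitem{Liu07} Y.-K. Liu. \emph{The complexity of the consistency and $N$-representability problems for quantum states}. PhD thesis, University of California, San Diego, 2007.

\bibitem{MS65} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{OZ01} H. Ollivier and W. H. Zurek. Quantum discord: a measure of the quantumness of correlations. \emph{Phys. Rev. Lett.}, 88:017901, 2001.

\bibitem{Sho02} P. W. Shor. Additivity of the classical capacity of entanglement-breaking quantum channels. \emph{J. Math. Phys.}, 43:4334--4340, 2002.

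\end{thebibliography}

\end{document}
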